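\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\title{On the gap between tangent cones to determinantal varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mat}[1]{\R_{#1}^{m \times n}}
\newcommand{\T}[2]{T_{\le #1}(#2)}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tp}{\top}
\newcommand{\rl}{\underline{r}}
\newcommand{\ru}{\overline{r}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\inlim}{\underline{Lim}}
\DeclareMathOperator*{\outlim}{\overline{Lim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
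\newtheorem{corollary}{Corollary}[section]

\begin{document}
\maketitle

\begin{abstract}
Many methods for low-rank optimization select their search direction in the tangent cone to the variety of real matrices of bounded rank, and their behavior depends on how that cone varies with the base point. Olikier and Absil obtained rank bounds on its inner and outer limits. In this paper, we compute exactly, in terms of principal angles, the gap between the tangent cones to any two of these varieties at any two matrices. This turns their bounds into global Lipschitz estimates with the best constant and, for every other rank bound, gives the exact size of the jump or the exact rate of convergence. We also determine the inner and outer limits along every convergent sequence and the gap between normal cones. Finally, we prove that the rank stratification is a Lipschitz stratification in the sense of Mostowski, with an extension constant independent of the dimensions and of the rank.
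\end{abstract}

\section{Introduction}
A descent method on a constraint set needs to know the admissible directions at the current iterate, and its convergence analysis needs to know how much these directions change from one point to another. The second question is delicate in low-rank optimization \cite{SU15,ZHG16,LKB23}, where the constraint set is the determinantal variety
\[
\Mat{\le r} := \{X \in \R^{m \times n} \mid \rk X \le r\},
\]
because the tangent cone is discontinuous wherever the rank drops. Write $\T{a}{X}$ for the tangent cone to $\Mat{\le a}$ at $X$, and let $1 \le \rl \le r \le \ru < \min\{m,n\}$. Olikier and Absil \cite[Theorem~4.1]{OA22} proved that, if $(X_i)_{i \in \N}$ in $\Mat{\le r}$ converges to a matrix $X$ of rank $\rl$, then
\begin{equation}
\label{eq:OA}
\T{\ru-r+\rl}{X} \subseteq \inlim_{i \to \infty} \T{\ru}{X_i} \subseteq \outlim_{i \to \infty} \T{\ru}{X_i} \subseteq \T{\ru+r-\rl}{X},
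\end{equation}
and that both bounds are attained by a suitable sequence. Continuity along the strata was later established for other sets and used to analyze algorithms \cite{OGA23}, and the second-order geometry of the variety is developed in \cite{YGY25}. The quantitative results that we know of concern the tangent \emph{spaces} to a single fixed-rank manifold: by \cite[Lemma~4.2]{WCCL16}, they vary at a rate of the order of the inverse of the smallest nonzero singular value, which is the maximal curvature of that manifold \cite{FL18}.

In this paper, we replace the limiting inclusions \eqref{eq:OA} by an identity that holds for every pair of matrices, of equal ranks or not, and for every pair of rank bounds. Section~\ref{sec:Prelim} fixes the notation and Section~\ref{sec:Weighted} contains two matrix inequalities. The main result, Theorem~\ref{thm:Main}, is stated and proved in Section~\ref{sec:Main}. It gives the identity, a global Lipschitz form of \eqref{eq:OA} with the best constant, and the exact asymptotics for all other rank bounds. In Section~\ref{sec:Compl}, we compute the two limits in \eqref{eq:OA} for every sequence, and we treat normal cones and the stationarity measure. In Section~\ref{sec:Strat}, the $a$-regularity of the rank stratification, recovered from \eqref{eq:OA} in \cite[\S 6]{OA22}, is strengthened to the Verdier and Mostowski conditions with explicit constants.

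\section{Preliminaries}
\label{sec:Prelim}
This section presents the matrix notation (Section~\ref{subsec:Matrices}), the gap and its relation to set convergence (Section~\ref{subsec:Gap}), the known formulas for the cones under study (Section~\ref{subsec:Cones}) and the angles in which our results are expressed (Section~\ref{subsec:Angles}).

\subsection{Matrices and projections}
\label{subsec:Matrices}
We fix positive integers $m$ and $n$ and set $\mu := \min\{m,n\}$. The symbols $\ip{\cdot}{\cdot}$, $\norm{\cdot}$ and $d$ refer to the Frobenius inner product, norm and distance, and $\norm{\cdot}_2$ to the spectral norm. The matrices of rank $r$ and of rank less than $r$ form the sets $\Mat{r}$ and $\Mat{<r}$. The $i$th largest singular value of $X$ is $\sigma_i(X)$, with $\sigma_i(X) := 0$ for all $i > \rk X$. The Eckart--Young theorem \cite{EY36} states that $d(X,\Mat{\le r})^2 = \sum_{i>r} \sigma_i(X)^2$.

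With $X^\dagger$ the Moore--Penrose inverse, $P_X := XX^\dagger$ and $Q_X := X^\dagger X$ project orthogonally onto $\im X$ and $\im X^\tp$. We set $P_X^\perp := I_m-P_X$, $Q_X^\perp := I_n-Q_X$ and
\[
\Pi_X \eta := P_X^\perp \eta\, Q_X^\perp,
\]
so that $\Pi_X$ is an orthogonal projection of $\R^{m \times n}$. We write $x_+ := \max\{x,0\}$. Empty sums are zero, $\cot 0 = \sec\frac{\pi}{2} = \infty$, $x/\infty = 0$ and $0 \cdot \infty = 0$.

\subsection{Inner and outer limits, gap between cones}
\label{subsec:Gap}
Given nonempty sets $\mathcal{C}_i \subseteq \R^{m \times n}$, a matrix $\eta$ belongs to the \emph{inner limit} $\inlim_{i \to \infty} \mathcal{C}_i$ if $d(\eta,\mathcal{C}_i) \to 0$, and to the \emph{outer limit} $\outlim_{i \to \infty} \mathcal{C}_i$ if $\liminf_{i \to \infty} d(\eta,\mathcal{C}_i) = 0$. The sequence \emph{converges} if these sets coincide \cite[Chapter~4]{RW98}.

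The \emph{gap} from a closed cone $\mathcal{C}$ to a closed cone $\mathcal{C}'$ is
\[
\delta(\mathcal{C},\mathcal{C}') := \max\{d(\eta,\mathcal{C}') \mid \eta \in \mathcal{C},\ \norm{\eta} \le 1\} \in [0,1].
\]
This nonsymmetric quantity is classical for subspaces and convex cones; see \cite{IS10}. It vanishes if and only if $\mathcal{C} \subseteq \mathcal{C}'$. Since $d(\eta,\mathcal{C}') \le \delta(\mathcal{C},\mathcal{C}')\norm{\eta}$ for all $\eta \in \mathcal{C}$, closed cones satisfy
\begin{equation}
\label{eq:GapLimits}
\delta(\mathcal{C},\mathcal{C}_i) \to 0 \implies \mathcal{C} \subseteq \inlim_{i \to \infty} \mathcal{C}_i,
\qquad
\delta(\mathcal{C}_i,\mathcal{C}) \to 0 \implies \outlim_{i \to \infty} \mathcal{C}_i \subseteq \mathcal{C}.
\end{equation}

\subsection{Tangent and normal cones to determinantal varieties}
\label{subsec:Cones}
For $a \ge \rk X$, the (Bouligand) tangent cone $\T{a}{X}$ consists of the limits of the quotients $(X_i-X)/t_i$ with $X_i \in \Mat{\le a}$ and $t_i \to 0^+$. By \cite[Theorem~3.2]{SU15},
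\begin{equation}
\label{eq:Tangent}
\T{a}{X} = \{\eta \in \R^{m \times n} \mid \rk \Pi_X\eta \le a-\rk X\},
\end{equation}
a formula that is obvious if $X = 0$ or $a \ge \mu$. The Eckart--Young theorem then gives
\begin{equation}
\label{eq:DistTangent}
d(\eta,\T{a}{X})^2 = \sum_{i > a-\rk X} \sigma_i(\Pi_X\eta)^2.
\end{equation}
Let $\mathcal{N}_s(X) := \{\nu \in \im \Pi_X \mid \rk \nu \le s\}$. If $\rk X \le a < \mu$, then the (Mordukhovich) normal cone and the Clarke normal cone to $\Mat{\le a}$ at $X$ are respectively \cite[Theorem~3.1 and Corollary~3.2]{HLU19}
\begin{equation}
\label{eq:Normal}
N_{\le a}(X) = \mathcal{N}_{\mu-a}(X), \qquad N^{\mathrm{C}}_{\le a}(X) = \im \Pi_X.
\end{equation}

\subsection{Angles of a pair of matrices}
\label{subsec:Angles}
The \emph{angles} of an ordered pair $(X,Y)$ of $m \times n$ matrices are the numbers $\theta_i, \varphi_j, \psi_{i,j} \in [0,\frac{\pi}{2}]$ defined for all positive integers $i$ and $j$ by
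\[
\sin\theta_i = \sigma_i(P_Y^\perp P_X), \qquad
\sin\varphi_j = \sigma_j(Q_Y^\perp Q_X), \qquad
\cos\psi_{i,j} = \cos\theta_i \cos\varphi_j.
\]
They are nonincreasing in each index. If $\rk X \le \rk Y$, then the $\theta_i$ and the $\varphi_j$ are the principal angles between the column spaces and between the row spaces, followed by zeros. For every integer $\ell$, we define the antidiagonal sum
\[
G_\ell = G_\ell(X,Y) := \sum_{i=1}^{\ell} \cot^2 \psi_{i,\ell+1-i} \in [0,\infty].
\]
Thus, $G_\ell = 0$ if $\ell \le 0$ and
\begin{equation}
\label{eq:Cosecants}
\ell + G_\ell = \sum_{i=1}^{\ell} \frac{1}{\sin^2\psi_{i,\ell+1-i}} \qquad \text{if } \ell \ge 0.
\end{equation}
Unless stated otherwise, the angles and $G_\ell$ are those of $(X,Y)$, in that order.

\section{On weighted low-rank approximation}
\label{sec:Weighted}
Throughout this section, $D \in \R^{p \times q}$, the vectors $\alpha \in \R^p$ and $\beta \in \R^q$ have nonnegative entries, $k$ ranges over $\{1,\dots,\min\{p,q\}\}$ and $\lambda_k(D) := \sigma_k(D)^2-\sigma_{k+1}(D)^2 \ge 0$. For every integer $t \ge 0$,
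\begin{equation}
\label{eq:Abel}
\sum_{i>t} \sigma_i(D)^2 = \sum_k \lambda_k(D)\,(k-t)_+, \qquad
\sum_{i \le t} \sigma_i(D)^2 = \sum_k \lambda_k(D) \min\{k,t\}.
\end{equation}

The first proposition is a weighted Eckart--Young inequality, on which Proposition~\ref{prop:Upper} rests. Its proof uses the standard device of decomposing a monotone vector into step vectors.

\begin{proposition}
\label{prop:WeightedLower}
If $\alpha$ and $\beta$ are nondecreasing and $M \in \R^{p \times q}$ has rank at most $s \in \N$, then
\[
\sum_{i,j} \alpha_i\beta_j (D_{i,j}-M_{i,j})^2 \ge \sum_k \lambda_k(D) \sum_{i=1}^{k-s} \alpha_i \beta_{k-s+1-i}.
\]
\end{proposition}

\begin{proof}
Both sides are bilinear in $(\alpha,\beta)$, and $\alpha$ and $\beta$ are nonnegative combinations of indicator vectors of sets $\{i \mid i>f\}$ and $\{j \mid j>g\}$ with integers $f,g \ge 0$. It is thus enough to consider two such indicators. The left-hand side is then $\norm{D-M'}^2$, where $M'$ agrees with $D$ in the first $f$ rows and the first $g$ columns, and with $M$ elsewhere. As $\rk M' \le s+f+g$, the Eckart--Young theorem and \eqref{eq:Abel} bound it from below by $\sum_k \lambda_k(D)(k-s-f-g)_+$. This is the right-hand side, since the inner sum counts the integers $i$ such that $f < i \le k-s-g$.
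\end{proof}

The companion inequality is needed only for the normal cones, in Proposition~\ref{prop:Normal}.

\begin{proposition}
\label{prop:WeightedUpper}
If $\alpha$ and $\beta$ are nonincreasing, then
$\sum_{i,j} \alpha_i\beta_j D_{i,j}^2 \le \sum_k \lambda_k(D) \sum_{i=1}^{k} \alpha_i \beta_i$.
\end{proposition}

\begin{proof}
By bilinearity, we may take for $\alpha$ and $\beta$ the indicators of $\{i \mid i \le f\}$ and $\{j \mid j \le g\}$. The left-hand side is then the squared norm of an $f \times g$ submatrix of $D$, whose $i$th singular value is at most $\sigma_i(D)$. By \eqref{eq:Abel}, it is at most $\sum_k \lambda_k(D)\min\{k,f,g\}$, which is the right-hand side.
\end{proof}

\section{Main result}
\label{sec:Main}
In this section and the next, $\rl$, $r$ and $\ru$ are integers such that $1 \le \rl \le r \le \ru < \mu$, and $h := r-\rl$. For $X \in \Mat{\rl}$, we let $\tau_1 \le \dots \le \tau_{\rl}$ be the nonzero singular values of $X$ in \emph{increasing} order and, for $1 \le \ell \le 2\rl$,
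\[
S_\ell := \sum_{i=1}^{\ell} \tau_{\lceil i/2 \rceil} = \tau_1+\tau_1+\tau_2+\tau_2+\cdots \quad (\ell \text{ terms}).
\]
Given an integer $a$ with $\rl \le a < \mu$, the cones $\T{a}{X}$ and $\T{\ru}{Y}$ can be compared in two directions, which correspond to the two ends of \eqref{eq:OA}. Table~\ref{tab:Cases} defines a gap $\Delta(Y)$ and integers $e$, $t$ and $K$ for each of them. The rank bounds appearing in \eqref{eq:OA} are those for which $e = 0$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c|}
\cline{2-5}
& $\Delta(Y)$ & $e$ & $t$ & $K$\\
\hline
\multicolumn{1}{|l|}{Inner case} & $\delta(\T{a}{X},\T{\ru}{Y})$ & $\ru-h-a$ & $\ru-r$ & $\mu-\ru$\\
\hline
\multicolumn{1}{|l|}{Outer case} & $\delta(\T{\ru}{Y},\T{a}{X})$ & $a-\ru-h$ & $a-\rl$ & $\mu-a$\\
\hline
\end{tabular}
\caption{The two gaps between tangent cones at $X \in \Mat{\rl}$ and $Y \in \Mat{r}$.}
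\label{tab:Cases}
\end{table}

\begin{theorem}
\label{thm:Main}
\leavevmode
\begin{enumerate}
\item Let $X, Y \in \R^{m \times n}$, let $a$ and $b$ be integers such that $\rk X \le a$ and $\rk Y \le b < \mu$, and set $s := a-\rk X$ and $t := b-\rk Y$. Then,
\begin{equation}
\label{eq:Formula}
\delta\big(\T{a}{X},\T{b}{Y}\big)^2 = \max_{1 \le k \le \mu-b} \frac{k}{k+t+G_{k+t-s}(X,Y)}.
\end{equation}
In particular,
\begin{equation}
\label{eq:Inclusion}
\T{a}{X} \subseteq \T{b}{Y} \iff b-a \ge \rk\,[X \; Y] + \rk\,[X^\tp \; Y^\tp] - \rk X - \rk Y.
\end{equation}
\item For all $X \in \Mat{\rl}$ and all $Y \in \Mat{\le r}$,
\begin{equation}
\label{eq:Lipschitz}
\delta\big(\T{\ru-r+\rl}{X},\T{\ru}{Y}\big) \le \frac{\norm{X-Y}}{\sigma_{\rl}(X)}, \qquad
\delta\big(\T{\ru}{Y},\T{\ru+r-\rl}{X}\big) \le \frac{\norm{X-Y}}{\sigma_{\rl}(X)}.
\end{equation}
\item Let $X \in \Mat{\rl}$ and $\rl \le a < \mu$. In both cases of Table~\ref{tab:Cases}:
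\begin{itemize}
\item if $e<0$, then, with $\kappa := \min\{-e,K\}$,
\begin{equation}
\label{eq:Jump}
\lim_{\Mat{r} \ni Y \to X} \Delta(Y) = \inf_{Y \in \Mat{r}} \Delta(Y) = \sqrt{\frac{\kappa}{\kappa+t}} > 0;
\end{equation}
\item if $0 \le e < 2\rl$, then
\begin{equation}
\label{eq:Rate}
\limsup_{\Mat{r} \setminus \{X\} \ni Y \to X} \frac{\Delta(Y)}{\norm{X-Y}} = \max_{1 \le k \le \min\{K,\,2\rl-e\}} \frac{\sqrt{k}}{S_{k+e}};
\end{equation}
\item if $e \ge 2\rl$, then $\Delta(Y) = 0$ for all $Y \in \Mat{r}$.
\end{itemize}
\end{enumerate}
\end{theorem}

By \eqref{eq:GapLimits}, the estimates \eqref{eq:Lipschitz} imply \eqref{eq:OA}. For $e=0$, the right-hand side of \eqref{eq:Rate} is $1/\tau_1 = 1/\sigma_{\rl}(X)$ because $S_k \ge k\tau_1$. Hence the constant in \eqref{eq:Lipschitz} is optimal at every $X$, except in the second estimate when $\ru+h \ge \mu$, where the gap is zero. By \eqref{eq:Jump}, with a rank bound tighter than in \eqref{eq:Lipschitz}, the gap does not tend to zero along any sequence in $\Mat{r}$. For $h>0$, the choice $a = \ru$ in \eqref{eq:Jump} measures the discontinuity of $\T{\ru}{\cdot}$ itself, whose size is therefore independent of how $X$ is approached within $\Mat{r}$.

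\subsection{Proof of Theorem~\ref{thm:Main}}
The proof consists of three lemmas and four propositions. Lemma~\ref{lem:Basis} provides a basis of $\im\Pi_Y$ adapted to $\Pi_X$, Lemma~\ref{lem:Swap} describes the effect of exchanging $X$ and $Y$, and Lemma~\ref{lem:Dist} bounds the angles in terms of $\norm{X-Y}$. Propositions~\ref{prop:Upper} and \ref{prop:Lower} establish the first part of the theorem, by bounding the gap and then attaining the bound. Propositions~\ref{prop:Lipschitz} and \ref{prop:Asymptotics} derive the second and third parts.

\begin{lemma}
\label{lem:Basis}
Let $X, Y \in \R^{m \times n}$ with $\rk Y < \mu$. There exist matrices $U$ and $V$ whose columns $u_i$ and $v_j$ are orthonormal bases of $(\im Y)^\perp$ and $(\im Y^\tp)^\perp$, and such that
\[
U^\tp P_X^\perp U = \diag(\cos^2\theta_i), \qquad V^\tp Q_X^\perp V = \diag(\cos^2\varphi_j).
\]
If $E_{i,j} := u_iv_j^\tp$, $E_{i,j}' := \Pi_X E_{i,j}$ and $E_{i,j}'' := E_{i,j}-E_{i,j}'$, then all the $E_{i,j}'$ and $E_{i,j}''$ together form an orthogonal family, with $\norm{E_{i,j}'} = \cos\psi_{i,j}$ and $\norm{E_{i,j}''} = \sin\psi_{i,j}$.
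\end{lemma}

\begin{proof}
For any orthonormal basis $U$ of $(\im Y)^\perp$, the eigenvalues of $U^\tp P_X U$ are $\sigma_i(U^\tp P_X)^2 = \sigma_i(P_Y^\perp P_X)^2 = \sin^2\theta_i$. An orthogonal change of basis diagonalizes this matrix, and $V$ is obtained likewise. Then $\ip{E_{i,j}'}{E_{k,l}'} = (u_i^\tp P_X^\perp u_k)(v_j^\tp Q_X^\perp v_l)$ equals $\cos^2\psi_{i,j}$ if $(i,j) = (k,l)$ and $0$ otherwise. The remaining claims hold because the $E_{i,j}$ are orthonormal and $\Pi_X$ is an orthogonal projection.
\end{proof}

\begin{lemma}
\label{lem:Swap}
Let $X \in \Mat{\rl}$ and $Y \in \Mat{r}$. Then $\theta_i = \varphi_i = 0$ for $i>\rl$. The corresponding two sequences for the pair $(Y,X)$ are obtained by placing $h$ copies of $\frac{\pi}{2}$ in front of $(\theta_i)$ and of $(\varphi_i)$. Consequently, $G_\ell(Y,X) = G_{\ell-2h}(X,Y)$ for every integer $\ell$.
\end{lemma}

\begin{proof}
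The first claim holds because $\rk P_X = \rk Q_X = \rl$. Let $U_X$ and $U_Y$ be orthonormal bases of $\im X$ and $\im Y$, and $W := U_X^\tp U_Y \in \R^{\rl \times r}$. The first $\rl$ squared singular values of $P_Y^\perp P_X$ are the eigenvalues of $I_{\rl}-WW^\tp$, and the first $r$ of $P_X^\perp P_Y$ are those of $I_r-W^\tp W$. The second list is the first one with $h$ additional ones. The same argument applies to the row spaces. Hence the angle of indices $(i,j)$ of $(Y,X)$ is $\frac{\pi}{2}$ if $\min\{i,j\} \le h$ and $\psi_{i-h,j-h}$ otherwise, which gives the last claim.
\end{proof}

The next lemma is a two-sided variant of classical perturbation bounds for singular subspaces such as \cite[Lemma~4.2]{WCCL16}.

\begin{lemma}
\label{lem:Dist}
For all $X \in \Mat{\rl}$ and $Y \in \R^{m \times n}$,
\[
\norm{X-Y}^2 \ge \sum_{i=1}^{\rl} \tau_i^2\big(\sin^2\theta_i + \cos^2\theta_1\sin^2\varphi_i\big) \ge \tau_1^2\sin^2\psi_{1,1}.
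\]
\end{lemma}

\begin{proof}
The map $Z \mapsto P_YZQ_Y$ is an orthogonal projection that fixes $Y$, and $\norm{P_Yx} \ge \norm{x}\cos\theta_1$ for all $x \in \im X$. Therefore,
\[
\norm{X-Y}^2 \ge \norm{X-P_YXQ_Y}^2 = \norm{P_Y^\perp X}^2 + \norm{P_YXQ_Y^\perp}^2 \ge \norm{P_Y^\perp X}^2 + \norm{XQ_Y^\perp}^2\cos^2\theta_1.
\]
Choose an orthonormal basis $U_X$ of $\im X$ such that $U_X^\tp P_Y^\perp U_X = \diag(\alpha)$ with $\alpha_i = \sin^2\theta_{\rl+1-i}$. Proposition~\ref{prop:WeightedLower} with $D = U_X^\tp X$, $M = 0$, $s = 0$ and $\beta_j = 1$ gives
\[
\norm{P_Y^\perp X}^2 = \sum_{i,j} \alpha_iD_{i,j}^2 \ge \sum_{i=1}^{\rl} \alpha_i\sigma_i(X)^2 = \sum_{i=1}^{\rl} \tau_i^2\sin^2\theta_i.
\]
By transposition, $\norm{XQ_Y^\perp}^2 \ge \sum_{i=1}^{\rl} \tau_i^2\sin^2\varphi_i$. This proves the first inequality, and the second one retains only the term $i=1$.
\end{proof}

\begin{proposition}
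\label{prop:Upper}
In \eqref{eq:Formula}, the left-hand side is at most the right-hand side.
\end{proposition}

\begin{proof}
Let $\eta \in \T{a}{X}$. In the notation of Lemma~\ref{lem:Basis}, set $D := U^\tp\eta V$ and $C := U^\tp(\Pi_X\eta)V$. Then $\rk C \le s$ by \eqref{eq:Tangent}, $C_{i,j} = \ip{E_{i,j}'}{\eta}$ and $D_{i,j}-C_{i,j} = \ip{E_{i,j}''}{\eta}$. By Bessel's inequality,
\begin{equation}
\label{eq:Bessel}
\norm{\eta}^2 \ge \sum_{i,j} \left(\frac{C_{i,j}^2}{\cos^2\psi_{i,j}} + \frac{(D_{i,j}-C_{i,j})^2}{\sin^2\psi_{i,j}}\right),
\end{equation}
where a fraction with zero denominator has zero numerator and is omitted.

Let $M := \diag(\cos^2\theta_i)^\dagger\, C \diag(\cos^2\varphi_j)^\dagger$. Then $\rk M \le s$ and $C_{i,j} = M_{i,j}\cos^2\psi_{i,j}$ for all $i$ and $j$. We claim that the term $(i,j)$ of \eqref{eq:Bessel} equals
\[
D_{i,j}^2 + (D_{i,j}-M_{i,j})^2\cot^2\psi_{i,j}.
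\]
If $c := \cos^2\psi_{i,j} \in (0,1)$, this is the identity $cy^2 + \frac{(x-cy)^2}{1-c} = x^2 + \frac{c}{1-c}(x-y)^2$. If $c=0$, then $C_{i,j} = 0$, and if $c=1$, then $D_{i,j} = C_{i,j} = M_{i,j}$. In these two cases, both expressions equal $D_{i,j}^2$.

The weights are sums of weights of product form:
\[
\cot^2\psi_{i,j} = \sum_{l=1}^{\infty} \cos^{2l}\theta_i\,\cos^{2l}\varphi_j \quad \text{in } [0,\infty].
\]
We apply Proposition~\ref{prop:WeightedLower} with $\alpha_i = \cos^{2l}\theta_i$ and $\beta_j = \cos^{2l}\varphi_j$, which are nondecreasing, and sum over $l$, all terms being nonnegative. Since $\norm{D}^2 = \sum_k k\lambda_k(D)$, we obtain
\[
\norm{\eta}^2 \ge \sum_{k=1}^{\mu-\rk Y} \lambda_k(D)\,(k+G_{k-s}) \ge \sum_{k=1}^{\mu-b} \lambda_{k+t}(D)\,(k+t+G_{k+t-s}).
\]
In particular, $\lambda_{k+t}(D) = 0$ whenever $G_{k+t-s} = \infty$. On the other hand, $\Pi_Y\eta = UDV^\tp$, so that \eqref{eq:DistTangent} and \eqref{eq:Abel} yield
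\[
d(\eta,\T{b}{Y})^2 = \sum_{k=1}^{\mu-b} \lambda_{k+t}(D)\,k.
\]
Comparing the last two sums term by term concludes the proof.
\end{proof}

The extremal tangent vectors below are built on the reversal matrix, which already provides the extremal examples in \cite[\S 3]{OA22}.

\begin{proposition}
\label{prop:Lower}
The equality \eqref{eq:Formula} and the equivalence \eqref{eq:Inclusion} hold.
\end{proposition}

\begin{proof}
Fix $k \in \{1,\dots,\mu-b\}$ and let $\ell := (k+t-s)_+$, so that $G_\ell = G_{k+t-s}$. If $G_\ell = \infty$, then the $k$th quotient in \eqref{eq:Formula} is zero. Otherwise, as $\ell \le k+t \le \mu-\rk Y$, we can use Lemma~\ref{lem:Basis} to define
\[
\eta := \sum_{i=1}^{\ell} \frac{E''_{i,\ell+1-i}}{\sin^2\psi_{i,\ell+1-i}} + \sum_{i=\ell+1}^{k+t} E_{i,i}.
\]
The first sum lies in the kernel of $\Pi_X$ and the second has rank $k+t-\ell \le s$, hence $\eta \in \T{a}{X}$. The orthogonality relations of Lemma~\ref{lem:Basis} and \eqref{eq:Cosecants} give $\norm{\eta}^2 = k+t+G_\ell$ and $U^\tp\eta V = \diag(J_\ell,I_{k+t-\ell},0)$, where $J_\ell \in \R^{\ell \times \ell}$ has ones on its antidiagonal and zeros elsewhere. Thus $\Pi_Y\eta$ has $k+t$ nonzero singular values, all equal to $1$, and $d(\eta,\T{b}{Y})^2 = k$. The squared gap is therefore at least the $k$th quotient, and \eqref{eq:Formula} follows from Proposition~\ref{prop:Upper}.

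The number of nonzero $\theta_i$ is $f := \rk(P_Y^\perp X) = \rk\,[X \; Y]-\rk Y$, and the number of nonzero $\varphi_j$ is $g := \rk\,[X^\tp \; Y^\tp]-\rk Y$. Since $\psi_{i,j} = 0$ exactly when $i>f$ and $j>g$, we have $G_\ell = \infty$ if and only if $\ell>f+g$. Hence \eqref{eq:Formula} vanishes if and only if $t-s \ge f+g$, which is \eqref{eq:Inclusion}.
\end{proof}

Let $X \in \Mat{\rl}$ and $Y \in \Mat{r}$. We apply \eqref{eq:Formula} to $(X,Y)$ in the inner case of Table~\ref{tab:Cases}, and to $(Y,X)$, together with Lemma~\ref{lem:Swap}, in the outer case. In both cases, this gives
\begin{equation}
\label{eq:Unified}
\Delta(Y)^2 = \max_{1 \le k \le K} \frac{k}{k+t+G_{k+e}(X,Y)}.
\end{equation}
Moreover, the table shows that $t \ge \max\{e,0\}$ and $K+e \le \mu-r$.

\begin{proposition}
\label{prop:Lipschitz}
The estimates \eqref{eq:Lipschitz} hold.
\end{proposition}

\begin{proof}
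If $\rk Y < \rl$, then $\norm{X-Y} \ge \sigma_{\rl}(X)$, while a gap is at most $1$. Otherwise, since $\T{a}{X}$ grows with $a$, replacing $r$ by $\rk Y$ only strengthens the claims, so we assume that $\rk Y = r$. The second gap is zero if $\ru+h \ge \mu$. Apart from that case, both gaps are given by \eqref{eq:Unified} with $e=0$. By \eqref{eq:Cosecants}, $k+t+G_k \ge k/\sin^2\psi_{1,1}$. Thus $\Delta(Y) \le \sin\psi_{1,1}$, and Lemma~\ref{lem:Dist} applies.
\end{proof}

\begin{proposition}
\label{prop:Asymptotics}
The third part of Theorem~\ref{thm:Main} holds.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:Dist}, $\psi_{1,1} \to 0$ as $Y \to X$. Hence $\theta_1 \to 0$ and $G_\ell \to \infty$ for every $\ell \ge 1$. If $e<0$, then the quotients in \eqref{eq:Unified} with $k \le -e$ equal $k/(k+t)$ for every $Y$ and the others tend to zero, which proves \eqref{eq:Jump}. If $\ell>2\rl$, then $\psi_{\rl+1,\ell-\rl} = 0$ and $G_\ell = \infty$. This settles the case $e \ge 2\rl$. It also shows that, if $0 \le e < 2\rl$, only the indices $k \le \min\{K,2\rl-e\}$ contribute to \eqref{eq:Unified}. We fix such an index and set $\ell := k+e$.

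For the inequality $\le$ in \eqref{eq:Rate}, let $c_i := \tau_{\min\{i,\ell+1-i\}}$ for $1 \le i \le \ell$, so that $\sum_i c_i = S_\ell$. We have $\sin^2\psi_{i,j} \le \sin^2\theta_i+\sin^2\varphi_j$, and $\theta_i = \varphi_i = 0$ for $i>\rl$. Thus, for $Y$ close to $X$, Lemma~\ref{lem:Dist} gives
\[
\sum_{i=1}^{\ell} c_i^2\sin^2\psi_{i,\ell+1-i} \le \sum_{i=1}^{\rl} \tau_i^2(\sin^2\theta_i+\sin^2\varphi_i) \le \frac{\norm{X-Y}^2}{\cos^2\theta_1}.
\]
If $G_\ell<\infty$, then \eqref{eq:Cosecants} and the Cauchy--Schwarz inequality yield $S_\ell^2 \le (\ell+G_\ell)\norm{X-Y}^2/\cos^2\theta_1$. As $k+t \ge \ell$, it follows that
\[
\frac{k}{k+t+G_\ell} \le \frac{k}{S_\ell^2}\,\frac{\norm{X-Y}^2}{\cos^2\theta_1},
\]
which also holds if $G_\ell = \infty$. It remains to take the maximum over $k$ and to use $\cos\theta_1 \to 1$.

For the inequality $\ge$, write $X = \sum_{i=1}^{\rl} \tau_ix_iy_i^\tp$, where $(x_i)$ and $(y_i)$ are orthonormal bases of $\R^m$ and $\R^n$. Note that $\lceil \ell/2 \rceil \le \rl$ and $r+\ell \le \mu$. For small $\varepsilon>0$, let $\omega_i := \varepsilon/\sqrt{\tau_i}$, which is nonincreasing in $i$, and
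\[
x_i' := x_i\cos\omega_i + x_{r+i}\sin\omega_i \quad (i \le \lceil \ell/2 \rceil), \qquad
y_i' := y_i\cos\omega_i + y_{r+i}\sin\omega_i \quad (i \le \lfloor \ell/2 \rfloor).
\]
For the other $i \le r$, let $x_i' := x_i$ and $y_i' := y_i$. Both families are orthonormal, so
\[
Y := \sum_{i=1}^{\rl} \tau_i\,x_i'\,{y_i'}^\tp + \varepsilon^2\sum_{i=\rl+1}^{r} x_i'\,{y_i'}^\tp
\]
has rank $r$. The nonzero angles $\theta_i$ and $\varphi_i$ of $(X,Y)$ are $\theta_i = \omega_i$ for $i \le \lceil \ell/2 \rceil$ and $\varphi_i = \omega_i$ for $i \le \lfloor \ell/2 \rfloor$. For each $i \le \ell$, exactly one of $\theta_i$ and $\varphi_{\ell+1-i}$ is nonzero, and $\psi_{i,\ell+1-i}$ equals that one. Hence, as $\varepsilon \to 0$,
\[
G_\ell = \sum_{i=1}^{\ell} \cot^2\omega_{\lceil i/2 \rceil} \sim \frac{S_\ell}{\varepsilon^2}, \qquad
\norm{X-Y}^2 = 2\sum_{i=1}^{\rl} \tau_i^2(1-\cos\theta_i\cos\varphi_i) + h\varepsilon^4 \sim \varepsilon^2S_\ell.
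\]
By \eqref{eq:Unified}, $\liminf_{\varepsilon \to 0} \Delta(Y)/\norm{X-Y} \ge \sqrt{k}/S_\ell$.
\end{proof}

\section{Complementary results}
\label{sec:Compl}
We now turn to three related questions: the exact value of the limits in \eqref{eq:OA} (Section~\ref{subsec:Sequences}), the gap between normal cones (Section~\ref{subsec:NormalGap}) and the variation of the stationarity measure (Section~\ref{subsec:Stationarity}).

\subsection{Inner and outer limits along an arbitrary sequence}
\label{subsec:Sequences}
Let $\mathcal{G}$ be the set of pairs $(P,Q)$ of orthogonal projections of $\R^m$ and $\R^n$ such that $\rk P = \rk Q \le r$. Define $\mathcal{G}_X := \{(P,Q) \in \mathcal{G} \mid PX = X = XQ\}$ and
\[
\mathcal{C}(P,Q) := \{\eta \in \R^{m \times n} \mid \rk\big((I_m-P)\eta(I_n-Q)\big) \le \ru-\rk P\}.
\]

\begin{proposition}
\label{prop:Sequences}
Let $(X_i)_{i \in \N}$ in $\Mat{\le r}$ converge to $X$, and let $\Omega$ be the set of cluster points of $((P_{X_i},Q_{X_i}))_{i \in \N}$. Then,
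\[
\inlim_{i \to \infty} \T{\ru}{X_i} = \bigcap_{(P,Q) \in \Omega} \mathcal{C}(P,Q), \qquad
\outlim_{i \to \infty} \T{\ru}{X_i} = \bigcup_{(P,Q) \in \Omega} \mathcal{C}(P,Q),
\]
and the cones converge if and only if $\Omega$ is a singleton. For a given $X$, the sets $\Omega$ that occur are exactly the nonempty closed subsets of $\mathcal{G}_X$.
\end{proposition}

\begin{proof}
The set $\mathcal{G}$ is compact, and the rank, which equals the trace, is locally constant on it. Each $(P,Q) \in \mathcal{G}$ is $(P_Y,Q_Y)$ for some $Y$, and then $\mathcal{C}(P,Q) = \T{\ru}{Y}$. By \eqref{eq:DistTangent}, $(P,Q) \mapsto d(\eta,\mathcal{C}(P,Q))$ is continuous on $\mathcal{G}$. The cluster values of $d(\eta,\T{\ru}{X_i})$ are thus the values of this function on $\Omega$, which gives both formulas. The two limits coincide if and only if $\mathcal{C}$ is constant on $\Omega$. Now $\mathcal{C}$ is injective, since \eqref{eq:Inclusion} with $a=b$ forces the two matrices to have the same column space and the same row space.

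The set $\Omega$ is nonempty and closed, and $\Omega \subseteq \mathcal{G}_X$ because $P_{X_i}X_i = X_i = X_iQ_{X_i}$. For the converse, we follow the idea of \cite[Lemma~4.3]{OA22}. A nonempty closed subset of $\mathcal{G}_X$ is the set of cluster points of some sequence $((P_i,Q_i))_{i \in \N}$ of its elements. As $P_i-P_X$ and $Q_i-Q_X$ are orthogonal projections of equal rank, they are $P_{Z_i}$ and $Q_{Z_i}$ for some $Z_i$ with $\norm{Z_i} \le 1$. Then $X_i := X+Z_i/(i+1)$ tends to $X$ and $(P_{X_i},Q_{X_i}) = (P_i,Q_i)$.
\end{proof}

The attainment of both bounds in \eqref{eq:OA} is the case where $\Omega$ consists of all pairs of rank $r$ in $\mathcal{G}_X$. Indeed, let $\rho := \rk\Pi_X\eta$. Passing from $\Pi_X\eta$ to $(I_m-P)\eta(I_n-Q)$ amounts to deleting $h$ rows and $h$ columns in orthonormal bases of $(\im X)^\perp$ and $(\im X^\tp)^\perp$. The resulting rank lies between $(\rho-2h)_+$ and $\min\{\rho,\mu-r\}$, and both values are attained in bases of singular vectors of $\Pi_X\eta$. The intersection and the union are therefore described by $\rho \le \ru-r$ and $\rho \le \ru-r+2h$, respectively.

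\subsection{Gap between normal cones}
\label{subsec:NormalGap}
For normal cones, diagonal sums take the place of antidiagonal ones.

\begin{proposition}
\label{prop:Normal}
For all $X, Y \in \R^{m \times n}$ and all integers $s$ and $t$ such that $1 \le s \le \mu-\rk Y$ and $t \ge 1$,
\[
\delta\big(\mathcal{N}_s(Y),\mathcal{N}_t(X)\big)^2 = 1-\min_{1 \le k \le s} \frac{\min\{k,t\}}{\sum_{i=1}^{k} \sec^2\psi_{i,i}}.
\]
In particular, for all $X \in \Mat{\rl}$ and $Y \in \Mat{\le \ru}$,
\[
\delta\big(N_{\le \ru}(Y),N_{\le \ru}(X)\big) = \delta\big(N^{\mathrm{C}}_{\le \ru}(Y),N^{\mathrm{C}}_{\le \ru}(X)\big) = \sin\psi_{1,1} \le \frac{\norm{X-Y}}{\sigma_{\rl}(X)}.
\]
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:Basis}. If $\psi_{1,1} = \frac{\pi}{2}$, then $\Pi_XE_{1,1} = 0$ and both sides of the formula equal $1$. Otherwise, all the cosines are positive, and the elements of $\mathcal{N}_s(Y)$ are the matrices $\nu = U\diag(\sec\theta_i)\,D\diag(\sec\varphi_j)V^\tp$ with $\rk D \le s$. Since $P_X^\perp U\diag(\sec\theta_i)$ and $Q_X^\perp V\diag(\sec\varphi_j)$ have orthonormal columns, $\Pi_X\nu$ has the same singular values as $D$. The Eckart--Young theorem, \eqref{eq:Abel} and Proposition~\ref{prop:WeightedUpper} give
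\[
d(\nu,\mathcal{N}_t(X))^2 = \norm{\nu}^2-\sum_{k=1}^{s} \lambda_k(D)\min\{k,t\}, \qquad
\norm{\nu}^2 \le \sum_{k=1}^{s} \lambda_k(D)\sum_{i=1}^{k} \sec^2\psi_{i,i}.
\]
This proves the inequality $\le$, and $D = \diag(I_k,0)$ with $k$ a minimizer yields equality. If $s \le t$, then the minimum is $\cos^2\psi_{1,1}$. In view of \eqref{eq:Normal} and Lemma~\ref{lem:Dist}, the last statement follows by taking $s = t = \mu-\ru$, and then $s = \mu-\rk Y$ and $t = \mu$.
\end{proof}

\subsection{Variation of the stationarity measure}
\label{subsec:Stationarity}
For a differentiable function $f : \R^{m \times n} \to \R$, the stationarity measure on $\Mat{\le a}$ is
\[
\mathrm{s}_a(X) := \max\{\ip{-\nabla f(X)}{\eta} \mid \eta \in \T{a}{X},\ \norm{\eta} \le 1\}.
\]
It is continuous on each stratum \cite[\S 2.1]{OGA23} but can be discontinuous where the rank drops \cite{LKB23}. The following estimate covers both situations.

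\begin{corollary}
Let $X \in \Mat{\rl}$, $Y \in \Mat{\le r}$ and $\varepsilon := \norm{\nabla f(X)-\nabla f(Y)} + \norm{\nabla f(X)}\,\norm{X-Y}/\sigma_{\rl}(X)$. Then,
\[
\mathrm{s}_{\ru-h}(X)-\varepsilon \le \mathrm{s}_{\ru}(Y) \le \mathrm{s}_{\ru+h}(X)+\varepsilon.
\]
\end{corollary}

\begin{proof}
For a closed cone $\mathcal{C}$, the function $\chi_{\mathcal{C}}(Z) := \max\{\ip{Z}{\eta} \mid \eta \in \mathcal{C},\ \norm{\eta} \le 1\}$ is $1$-Lipschitz. A point of a closed cone $\mathcal{C}'$ nearest to $\eta$ has norm at most $\norm{\eta}$, hence $\chi_{\mathcal{C}}(Z) \le \chi_{\mathcal{C}'}(Z)+\norm{Z}\,\delta(\mathcal{C},\mathcal{C}')$. Take $Z = -\nabla f(X)$ and use \eqref{eq:Lipschitz}.
\end{proof}

\section{Connection with the Verdier and Mostowski conditions}
\label{sec:Strat}
This last section concerns two conditions on the rank stratification that are stronger than $a$-regularity. Verdier's condition \cite{Ver76} requires the gap from the tangent space at a point $X$ of a stratum to the tangent space at a point $Y$ of a higher stratum to be $O(\norm{X-Y})$, locally uniformly. That it holds here follows from the local analytic triviality of the stratification; see \cite[\S 1.3.2]{FZ21} for the latter. The first estimate of \eqref{eq:Lipschitz} with $\ru = r$ is this condition in global form, with the optimal constant $1/\sigma_{\rl}(X)$.

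Mostowski's notion of \emph{Lipschitz stratification} \cite{Mos85} is stronger still. We use it in the equivalent form due to Parusi\'nski \cite[Proposition~1.5]{Par88}; see also \cite[Proposition~2.4]{PP19}. A vector field is called \emph{stratified} if it is tangent to the strata. A stratification with skeletons $\mathcal{X}^j$ is Lipschitz if there is a constant $c$ with the following property. Whenever $\mathcal{X}^{j-1} \subseteq \mathcal{W} \subseteq \mathcal{X}^j$, every $L$-Lipschitz stratified vector field on $\mathcal{W}$ that is bounded by $L'$ on the lowest skeleton extends to a $c(L+L')$-Lipschitz stratified vector field on $\mathcal{X}^j$.

For the rank stratification, the skeletons are the varieties $\Mat{\le r}$, the lowest one is $\{0\}$, and $F$ is stratified if $\Pi_XF(X) = 0$ for all $X$ in its domain. The next theorem thus shows that this stratification is Lipschitz. We have not found this fact in the literature. Its qualitative part may be known to specialists; the point is that the constant does not depend on $m$, $n$ or $r$.

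\begin{theorem}
Let $1 \le r \le \mu$ and $\Mat{<r} \subseteq \mathcal{W} \subseteq \Mat{\le r}$. Every $L$-Lipschitz stratified vector field $F : \mathcal{W} \to \R^{m \times n}$ extends to a $(1+2\sqrt{2})L$-Lipschitz stratified vector field on $\Mat{\le r}$.
\end{theorem}

\begin{proof}
By Kirszbraun's theorem \cite{Kir34}, $F$ has an $L$-Lipschitz extension to $\R^{m \times n}$, still denoted by $F$. Let $\nu(X) := \Pi_XF(X)$, which vanishes on $\mathcal{W}$. Then $\tilde{F} := F-\nu$ is a stratified extension of the given field, and we bound its Lipschitz constant on $\Mat{\le r}$.

Let $X \in \Mat{r}$ and let $u \in \im X$ be a unit vector. The matrix $Z := (I_m-uu^\tp)X$ has rank $r-1$ and thus belongs to $\mathcal{W}$. Moreover, $P_Z^\perp = P_X^\perp+uu^\tp$ and $Q_Z^\perp Q_X^\perp = Q_X^\perp$. Hence $P_Z^\perp F(Z)Q_X^\perp = 0$ and
\begin{equation}
\label{eq:Deflation}
\norm{\nu(X)}^2+\norm{u^\tp F(X)Q_X^\perp}^2 = \norm{P_Z^\perp(F(X)-F(Z))Q_X^\perp}^2 \le L^2\norm{u^\tp X}^2.
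\end{equation}
Taking for $u$ a left singular vector associated with $\sigma_r(X)$ gives $\norm{\nu(X)} \le L\sigma_r(X)$. By homogeneity, \eqref{eq:Deflation} also gives $\norm{u^\tp F(X)Q_X^\perp} \le L\norm{u^\tp X}$ for every $u \in \im X$. With $u = (X^\dagger)^\tp w$ and $w \in \R^n$ arbitrary, we see that $B := X^\dagger F(X)Q_X^\perp$ satisfies $\norm{B}_2 \le L$. Note that $F(X)Q_X^\perp = \nu(X)+XB$.

On $\Mat{<r}$, we have $\tilde{F} = F$. If $\rk X = r > \rk Y$, then $\nu(Y) = 0$ and $\norm{\nu(X)} \le L\sigma_r(X) \le L\norm{X-Y}$, so that $\norm{\tilde{F}(X)-\tilde{F}(Y)} \le 2L\norm{X-Y}$. Finally, let $\rk X = \rk Y = r$ and
\[
R_1 := \nu(X)-P_Y^\perp F(X)Q_X^\perp = P_Y\nu(X)-P_Y^\perp(X-Y)B.
\]
The two terms on the right are orthogonal, and the second has norm at most $L\norm{X-Y}$. So does the first, because $\nu(X) = P_X^\perp\nu(X)$ and, by Lemmas~\ref{lem:Swap} and \ref{lem:Dist} with $\rl = r$ (whose proofs are also valid for $r = \mu$),
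\[
\norm{P_YP_X^\perp}_2 = \sin\theta_1 \le \frac{\norm{X-Y}}{\sigma_r(X)}.
\]
Thus $\norm{R_1} \le \sqrt{2}L\norm{X-Y}$. Transposing and exchanging $X$ and $Y$ gives the same bound for $R_2 := \nu(Y)-P_Y^\perp F(Y)Q_X^\perp$. With $H := F(X)-F(Y)$,
\[
\tilde{F}(X)-\tilde{F}(Y) = (H-P_Y^\perp HQ_X^\perp)-R_1+R_2.
\]
The term in parentheses is an orthogonal projection of $H$, so its norm is at most $L\norm{X-Y}$. Adding the three bounds completes the proof.
\end{proof}

\end{document}
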